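\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\vol}{\operatorname{vol}}
\def\eps{\varepsilon}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\bbR{\mathbb{R}}

\begin{document}

\title{On the Accuracy of the Matching Required by the Crossmatch Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The crossmatch test of \citet{rosenbaum} is computed from a minimum distance matching of $t$ observations. We determine how much its statistic varies over all matchings, label-dependent ones included, whose cost is within a factor $1+\eps$ of the minimum. For comparable sample sizes, and densities bounded above and below on the unit cube in dimension $d\ge2$, the range under the null hypothesis has order $t\sqrt\eps$ whenever $t^{-2}\ll\eps\le1$. The test therefore keeps its asymptotic level over these matchings if and only if $\eps=o(1/t)$. We obtain the order of the range for every power cost $\|x-y\|^\alpha$, $\alpha>0$, and find that it changes at $\alpha=3d$.
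\end{abstract}

\section{Introduction}

Given independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ in $\bbR^d$, the crossmatch test pairs up the $t=m+n$ observations so as to minimize the total distance within pairs. It rejects when few pairs contain both an $X$ and a $Y$. \citet{rosenbaum} found the null distribution of this count. \citet{acp}, building on \citet{hp}, proved that the test is consistent against fixed alternatives, also when distances are raised to a power $\alpha<d$. \citet{mukherjee} treat several samples and prove a conditional central limit theorem under alternatives.

Optimality enters the argument of \citet{acp} only through a bound on the order of magnitude of the cost, and this allows them to cover the greedy matching too. Fast algorithms that come within a factor $1+\eps$ of the minimum are available \citep{arora,va}. It is thus natural to ask whether the theory extends to every matching that is close enough to optimal, and how close that is. Rosenbaum's null distribution is valid for any matching built without access to the sample labels. A guarantee on the cost does not say whether the labels were used, however, whether on purpose or through the order of the data. \citet{morucci} raise the same concern for matched observational studies, and propose to compute the extreme values of a test statistic over all acceptable matchings.

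In the present paper, we find the order of these extremes for the crossmatch statistic. We assume that $d\ge2$, that $m$ and $n$ are comparable, and that the densities are bounded above and below on the unit cube. No smoothness is needed. For Euclidean distances, and more generally for powers $\alpha<3d$, a relative error $\eps\in(0,1]$ with $\eps\gg t^{-2}$ is enough to move the statistic by order $t\sqrt\eps$ in either direction (Theorem~\ref{thm:lower}). Under the null hypothesis it cannot be moved by more (Theorem~\ref{thm:upper}). The critical accuracy is therefore $\eps=1/t$, which is an excess cost of the order of \emph{a single pair}. Below it, all near-optimal matchings give asymptotically the same $p$-value. Above it, the same data yield $p$-values close to $0$ and close to $1$. For $\alpha\ge3d$ the required accuracy is higher, and we determine it as well. In the last section we deduce how far the results of \citet{acp} extend to approximate minimizers.

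Near-optimal solutions of random optimization problems have been studied through their Hamming distance to the optimum. See \citet{ap} for predictions, \citet{abl} for theorems on spanning trees, and \citet{cr} for covering numbers. We are not aware of earlier bounds on the range of a two-sample statistic over such solutions. Our lower bound follows the plan of \citet{abl}, which is to count local configurations where a cheap modification is available. Our upper bound conditions on all observations but one, as is done with independent weights in the isolation lemmas of \citet{mvv} and \citet{bv}. Here the weights are dependent, and moving one point may leave a near-tie almost unchanged. Most of the work goes into this difficulty. We do not use stabilization of the matching, a property that \citet{bhattacharya} points out as unknown.

\section{Setting}

The $X$'s are IID with density $f$ and the $Y$'s are IID with density $g$, both supported on $[0,1]^d$. Throughout, $d\ge2$, $t=m+n$ is even, and
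\begin{equation}\label{assume}
1/M\le f,g\le M \ \text{ on } [0,1]^d,\qquad m/t\to p\in(0,1).
\end{equation}
Write $Z_1,\dots,Z_t$ for the combined sample, with the $X$'s first. A matching is a permutation $\sigma$ of $\{1,\dots,t\}$ of order 2 with no fixed point. Fix $\alpha>0$ and, with the normalization of \citet{acp}, let
\[
\Lambda(\sigma)=\sum_{k=1}^t\|Z_k-Z_{\sigma(k)}\|^\alpha,\qquad
\chi(\sigma)=2\,\#\{i\le m:\sigma(i)>m\}.
\]
Let $\hat\sigma$ minimize $\Lambda$, and let $\hat\chi=\chi(\hat\sigma)$. Rosenbaum's test corresponds to $\alpha=1$. For $\eps\in(0,1]$, define
\[
\cM_\eps=\{\sigma:\Lambda(\sigma)\le(1+\eps)\Lambda(\hat\sigma)\},\qquad
\chi^-_\eps=\min_{\sigma\in\cM_\eps}\chi(\sigma),\qquad
\chi^+_\eps=\max_{\sigma\in\cM_\eps}\chi(\sigma).
\]
The results are stated in terms of the function $\psi$ below, and the proofs use the function $\omega$:
\[
\psi(\eps)=\begin{cases}\sqrt\eps,&\alpha<3d,\\ \sqrt{\eps\log(e/\eps)},&\alpha=3d,\\ \eps^{3d/(\alpha+3d)},&\alpha>3d,\end{cases}
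\qquad\quad
\omega(\theta)=\begin{cases}\theta,&\alpha<3d,\\ \theta\log(e/\theta),&\alpha=3d,\\ \theta^{3d/\alpha},&\alpha>3d.\end{cases}
\]
They are related by
\begin{equation}\label{theta}
\theta_\eps:=\eps/\psi(\eps)\in(0,1],\qquad \omega(\theta_\eps)\asymp\psi(\eps).
\end{equation}
The positive constants $c,C,c_1,\dots$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(d,\alpha,p,M)$ and may change from line to line. We take $t$ larger than a threshold that does not depend on $\eps$.

In the proofs we dilate the data by $t^{1/d}$, which does not change $\cM_\eps$. Each point then has a density between $1/(Mt)$ and $M/t$ on $\Omega=[0,t^{1/d}]^d$. We partition $\Omega$ into congruent cubes, called \emph{cells}, whose side is between $8$ and $9$. We identify points with their indices, abbreviate $|xy|=\|x-y\|$, and count each pair once by setting $L=\Lambda/2$ and $K=\chi/2$. For $\sigma\neq\sigma'$, the variable $L(\sigma)-L(\sigma')$ has no atoms, since $z\mapsto|za|^\alpha-|zb|^\alpha$ is analytic and nonconstant on the connected set $\bbR^d\setminus\{a,b\}$. All minimizers below are thus almost surely unique.

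For $\kappa\ge0$, call a matching \emph{$\kappa$-stable} if any two of its pairs $\{x,y\}$ and $\{x',y'\}$, written in any order, satisfy
\begin{equation}\label{stable}
|xy|^\alpha+|x'y'|^\alpha\le|xx'|^\alpha+|yy'|^\alpha+\kappa .
\end{equation}
An optimal matching is $0$-stable. Exchanges of two pairs are a standard tool; see \citet{hjw}, and \citet{dmt} for their use in excluding long edges. We need the following consequence.

\begin{lem}\label{lem:clear}
Let $\alpha=1$ and let $\{x,y\}$ be a pair of a $\kappa$-stable matching. Let $b$ be another point, whose nearest neighbor is at distance $\rho(b)$. Then
\[
|xb|+|by|-|xy|\ge\rho(b)/4-\kappa .
\]
\end{lem}

\begin{proof}
Let $\Delta\ge0$ denote the left-hand side and let $b'$ be the partner of $b$. The two instances of \eqref{stable} for $\{x,y\}$ and $\{b,b'\}$ give
\[
|by|+|bb'|-|yb'|\le\Delta+\kappa,\qquad |bx|+|bb'|-|xb'|\le\Delta+\kappa .
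\]
So any two vectors $u,v$ among $x-b$, $y-b$, $b'-b$ satisfy $\|u\|+\|v\|-\|u-v\|\le\Delta+\kappa$. Two of these three vectors form an angle of at most $120^\circ$. For these, $(\|u\|+\|v\|)^2-\|u-v\|^2\ge\|u\|\|v\|$, and hence
\[
\|u\|+\|v\|-\|u-v\|\ge\frac{\|u\|\|v\|}{2(\|u\|+\|v\|)}\ge\frac{\rho(b)}4. \qedhere
\]
\end{proof}

\section{Lower bound for near-optimal matchings}

\begin{thm}\label{thm:lower}
Assume $d\ge2$ and \eqref{assume}, and let $\alpha>0$. For $t$ large and every $\eps\in(0,1]$,
\[
\P\Big[\chi^-_\eps\le\hat\chi-c\,t\psi(\eps)\ \text{ and }\ \chi^+_\eps\ge\hat\chi+c\,t\psi(\eps)\Big]\ge1-\frac{C}{t\psi(\eps)} .
\]
\end{thm}

The partner of a point may depend on distant observations. We therefore start with a local configuration that forces four points to be matched among themselves, whatever lies outside.

\begin{lem}\label{lem:shield}
There are a finite subset $\cV$ of the unit sphere and $\delta\in(0,1/10)$, depending only on $(d,\alpha)$, such that the balls $B(v,\delta)$, $v\in\cV$, are disjoint and the following holds. Suppose that the sample points in $B(0,3)$ consist of four points in $B(0,\delta)$ and one point in each $B(v,\delta)$. Then $\hat\sigma$ matches the four central points among themselves.
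\end{lem}

\begin{proof}
Otherwise, by parity, two central points $x,x'$ are matched to noncentral points $a,a'$, and
\begin{equation}\label{out}
|xa|^\alpha+|x'a'|^\alpha\le|xx'|^\alpha+|aa'|^\alpha .
\end{equation}
Write $\bar a=a/\|a\|$ and $\bar a'=a'/\|a'\|$. In each case we choose $\cV$ first and then take $\delta$ small.

\smallskip\noindent\emph{Case $\alpha<1$.} Take $\cV=\emptyset$, so that $u=|xa|$ and $u'=|x'a'|$ are at least $1$. The right-hand side of \eqref{out} is at most $2(2\delta)^\alpha+(u+u')^\alpha$. Since $u^\alpha+u'^\alpha-(u+u')^\alpha\ge2-2^\alpha>0$, this is a contradiction.

\smallskip\noindent\emph{Case $\alpha=1$.} Let $h=1/100$. Choose $\cV$ to be $h$-separated, to have no antipodal pair, and to come within $2h$ of every point of the sphere. A small perturbation of a maximal $(3h/2)$-separated set will do. Suppose that $\|a\|\ge3$, and pick $v\in\cV$ within $2h$ of $\bar a$. Then
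\[
|av|^2=(\|a\|-1)^2+\|a\|\,\|v-\bar a\|^2,\quad\text{so that}\quad |av|\le\|a\|-1+4h^2 .
\]
The sample point $b\in B(v,\delta)$ thus satisfies $|xb|+|ba|-|xa|\le4h^2+4\delta$, while $\rho(b)\ge h-2\delta$. This contradicts Lemma~\ref{lem:clear}. Hence $a$, and likewise $a'$, lie within $\delta$ of points $v,v'\in\cV$. Now \eqref{out} gives $|vv'|\ge2-8\delta$, which is impossible for small $\delta$.

\smallskip\noindent\emph{Case $\alpha>1$.} Let $h\le1/10$ be small, let $\zeta=h/10$, and let $\cV_0$ be a maximal $h$-separated subset of the sphere. Form $\cV$ by placing $5^d+1$ distinct points within $\zeta/2$ of each $v\in\cV_0$, and take $\delta\le\zeta/2$. The corresponding sample points form a \emph{group} inside $B(v,\zeta)$, and all other sample points are at distance more than $3\zeta$ from $v$.

Each group contains a pair of $\hat\sigma$. If not, a volume bound yields two of its members $y,y'$ whose partners $w,w'$ are seen from $v$ in unit directions at distance at most $1/2$. Say $|vw|\le|vw'|$. Then
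\[
|ww'|\le|vw'|-|vw|/2<|y'w'|\quad\text{and}\quad|yy'|\le2\zeta<|yw|,
\]
which contradicts $0$-stability.

Follow a great circle from $\bar a$ to $\bar a'$ in steps of length at most $h$, replace each point by a nearest point of $\cV_0$, and erase loops. This gives distinct $v_1,\dots,v_k\in\cV_0$ with $k\le5/h$, $|v_iv_{i+1}|\le3h$, $|\bar av_1|\le h$ and $|\bar a'v_k|\le h$. Let $\{b_i,b_i'\}$ be a pair of $\hat\sigma$ in the group at $v_i$. Replace these $k$ pairs, together with $\{x,a\}$ and $\{x',a'\}$, by
\[
\{x,x'\},\ \{a,b_1\},\ \{b_1',b_2\},\ \dots,\ \{b_{k-1}',b_k\},\ \{b_k',a'\}.
\]
We have $|ab_1|\le\|a\|-1+2h\le|xa|-1/2$, so $|xa|^\alpha\ge|ab_1|^\alpha+2^{-\alpha}$, and similarly for $a'$. Thus $L$ decreases by at least $2^{1-\alpha}-(2\delta)^\alpha-(5/h)(4h)^\alpha$, which is positive for small $h$.
\end{proof}

The three pairings of four points $x_1,x_2,y_1,y_2$ have costs
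\[
A_0=|x_1x_2|^\alpha+|y_1y_2|^\alpha,\quad A_1=|x_1y_1|^\alpha+|x_2y_2|^\alpha,\quad A_2=|x_1y_2|^\alpha+|x_2y_1|^\alpha .
\]
Let $S^\pm_\theta$ be the set of quadruples in $B(0,\delta)^4$ with $A_2>\max(A_0,A_1)$ and $0<\pm(A_1-A_0)<\theta$. The next computation is the source of the exponent $3d$.

\begin{lem}\label{lem:four}
For $\theta\in(0,1]$, we have $\vol(S^\pm_\theta)\ge c\,\omega(\theta)$.
\end{lem}

\begin{proof}
By monotonicity we may take $\theta$ small. The costs depend only on $w=(x_2-x_1,\,y_1-x_1,\,y_2-x_1)\in\bbR^{3d}$. At the unit square $w_0=(e_1,e_2,e_1+e_2)$ we have $A_0=A_1<A_2$ and $\nabla(A_1-A_0)\ne0$. Fix a small neighborhood $W$ of $w_0$ on which $A_2>\max(A_0,A_1)$ and $3/4<|x_1x_2|<4/3$. By the implicit function theorem, $\{w\in W:0<\pm(A_1-A_0)<h\}$ has volume at least $ch$ for $h\le1$.

Now let $x_1$ range over $B(0,\delta/2)$ and $w$ over $uW$, where $u$ is a power of $2$ with $\theta^{1/\alpha}\le u\le\delta/4$. The sets $uW$ are disjoint, and the costs are homogeneous of degree $\alpha$. Therefore
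\[
\vol(S^\pm_\theta)\ge c\sum_u u^{3d}\,\theta u^{-\alpha}\ge c\,\omega(\theta). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first count occurrences of a pattern. Fix integers $k,l\ge0$ and a Borel set $S\subset B(0,3)^{k+l}$. Let $E_Q$ be the event that the cell $Q$ contains exactly $k$ of the $X$'s and $l$ of the $Y$'s, and that their positions relative to its center, suitably ordered within each sample, form an element of $S$. Writing $f(Q)$ and $g(Q)$ for the masses of $Q$,
\[
\P(E_Q)=\binom mk\binom nl\mu_Q\,(1-f(Q))^{m-k}(1-g(Q))^{n-l}\ge c\vol(S).
\]
Here $\mu_Q\ge c\vol(S)\,t^{-k-l}$ is the probability that $k$ given $X$'s and $l$ given $Y$'s form the pattern in $Q$. There is an analogous formula for two cells $Q\ne Q'$. Combined with $1-f(Q)-f(Q')\le(1-f(Q))(1-f(Q'))$, and the same for $g$, it gives
\[
\P(E_Q\cap E_{Q'})\le(1+C/t)\P(E_Q)\P(E_{Q'}).
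\]
By Chebyshev's inequality, the pattern occurs in at least $c\,t\vol(S)$ cells, except with probability $C/(t\vol(S))$. These constants also depend on $k$ and $l$, which will be fixed.

Apply this to a single $X$ within distance $1$ of the center. Such a point is at distance at least $3$ from all others, so $L(\hat\sigma)\ge c_1t$ except with probability $C/t$.

Apply it next to the pattern consisting of two $X$'s and two $Y$'s forming an element of $S^-_\theta$, together with one $X$ in each $B(v,\delta)$, $v\in\cV$. Take $\theta=\theta_\eps$. By Lemma~\ref{lem:four} and \eqref{theta}, at least $c_2t\psi(\eps)$ cells carry this pattern, except with probability $C/(t\psi(\eps))$. By Lemma~\ref{lem:shield}, in each of these cells $\hat\sigma$ uses the cheapest pairing of the four central points, which is the one with cost $A_1$. Switching to the pairing with cost $A_0$ lowers $\chi$ by $4$ and raises $L$ by less than $\theta_\eps$.

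Let $c_3=\min(c_1/2,c_2)$. We may assume that $c_3t\psi(\eps)\ge1$, for otherwise the claim is vacuous when $C$ is large. Make the switch in $\lceil c_3t\psi(\eps)\rceil$ cells. Then $L$ increases by at most
\[
2c_3t\psi(\eps)\theta_\eps\le\eps c_1t\le\eps L(\hat\sigma),
\]
so the new matching is in $\cM_\eps$. This proves the bound on $\chi^-_\eps$. The bound on $\chi^+_\eps$ follows in the same way from $S^+_\theta$.
\end{proof}

\section{Upper bound for near-optimal matchings}

\begin{thm}\label{thm:upper}
Assume $d\ge2$ and \eqref{assume}, and let $\alpha>0$. If $f=g$, then for $t$ large and every $\eps\in(0,1]$,
\[
\E[\chi^+_\eps-\chi^-_\eps]\le C\,t\psi(\eps).
\]
For fixed $f\ne g$, the same bound holds with an additional term $o(t)$ that does not depend on $\eps$.
\end{thm}

We replace the constraint on the cost by a penalty. For $0<|\theta|\le1$, let $\sigma_\theta$ minimize
\[
L_\theta(\sigma)=L(\sigma)-\theta K(\sigma).
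\]
Call $\sigma$ \emph{admissible} if $L_\theta(\sigma)\le L_\theta(\sigma_\theta)+4|\theta|$. Call a point \emph{ambiguous} if two admissible matchings give it different partners.

\begin{prp}\label{prp:amb}
The expected number of ambiguous points is at most $C\,t\,\omega(|\theta|)$.
\end{prp}

In proving this we may assume that $\kappa:=6|\theta|\le1/4$. Exchanging two pairs changes $K$ by at most $2$, so admissible matchings are $\kappa$-stable. Fix an index $i$ and let $P$ be the set of the other $t-1$ points. When $Z_i=z$, the minimum of $L_\theta$ over the matchings that pair $i$ with $a\in P$ has the form
\[
V_a(z)=|za|^\alpha+w_a ,
\]
where $w_a$ is a function of $P$ alone. If an admissible matching pairs $i$ with $a$, then
\begin{equation}\label{near}
V_a(z)\le\min_{a'\in P}V_{a'}(z)+\kappa .
\end{equation}
Given $P$, we will bound the volume of the set of $z$ at which \eqref{near} holds for two candidates $a,b$. The obstacle is that $V_a-V_b$ may be nearly flat. This happens when $a$ is close to $b$ and, for $\alpha=1$, also when $z,a,b$ are nearly collinear.

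\subsection{Powers other than one}

\begin{proof}[Proof of Proposition~\ref{prp:amb} for $\alpha\ne1$]
Let $z$ be ambiguous and let $a=\sigma_\theta(z)$. Take an admissible $\sigma$ with $b:=\sigma(z)\ne a$, and let $y=\sigma(a)$. These four points are distinct. Put $r=\max(|za|,|zb|,|ay|)$.

Suppose that $|ab|<r/4$ and $|zy|<r/4$. Then $|zb|$ and $|ay|$ both exceed $r/2$, and the stability of $\sigma$ gives $2(r/2)^\alpha\le2(r/4)^\alpha+\kappa$. So $z$ has three other points within distance $C\kappa^{1/\alpha}$. The expected number of such points $z$ is at most $Ct\kappa^{3d/\alpha}\le Ct\,\omega(\kappa)$.

Call a sample point $z$ \emph{split} if, for some $r>0$, there are three other points $a,b,y$ within $2r$ of $z$ such that
\[
|za|\le r,\qquad |zb|\le r,\qquad |ab|\ge r/4,
\]
and both $a$ and $b$ satisfy \eqref{near}. In the remaining cases above, either $|ab|\ge r/4$ and $z$ is split, or $|zy|\ge r/4$ and $\sigma_\theta(z)$ is split. Since $\sigma_\theta$ is a bijection, it suffices to show that each $Z_i$ is split with probability at most $C\omega(\kappa)$.

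For a split point, define
\[
(s,\nu)=\begin{cases}(\max(|za|,|zb|),\,3),&\alpha>1,\\ (\min(|za|,|zb|),\,1),&\alpha<1.\end{cases}
\]
At least $\nu$ points of $P$ lie within $16s$ of $z$; for $\alpha>1$ this is because $r\le4|ab|\le8s$. Let $\Gamma(x)=\|x\|^{\alpha-2}x$, so that $\nabla V_a(z)=\alpha\Gamma(z-a)$. Since $\alpha\neq1$, the map $\Gamma$ is injective. As $|ab|\ge\frac14\max(|za|,|zb|)$, we get
\begin{equation}\label{grad}
\|\Gamma(z-a)-\Gamma(z-b)\|\ge c\,s^{\alpha-1}.
\end{equation}
Indeed, by homogeneity we may take $s=1$. Then \eqref{grad} follows from compactness and, when $\alpha<1$, from the fact that $\Gamma$ vanishes at infinity.

Let $u$ be a power of $2$, and consider split points with $u\le s<2u$. By \eqref{grad}, there is a constant $\gamma>0$ such that some coordinate of $u^{1-\alpha}(\Gamma(z-a)-\Gamma(z-b))$ has absolute value at least $7\gamma$. Tile $\bbR^d$ by cubes of side $hu$, where $h\le1/(4\sqrt d)$ is a small constant. Let $Q$ be one of them, with center $q$. Let $D$ be the set of $a'\in P$ with $|qa'|\le3u$ if $\alpha>1$, or with $|qa'|\ge u/2$ if $\alpha<1$. If $z\in Q$, then $a,b\in D$.

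The map $\Gamma$ is bounded and uniformly continuous on $\{\|x\|\le4\}$ if $\alpha>1$, and on $\{\|x\|\ge1/4\}$ if $\alpha<1$. So for $h$ small and all $a'\in D$, each coordinate of $u^{1-\alpha}\Gamma(\cdot-a')$ varies by at most $\gamma$ on $Q$. Divide $D$ into classes according to the cube of the grid $\gamma\mathbb{Z}^d$ that contains $u^{1-\alpha}\Gamma(q-a')$. There are at most $C$ classes.

Suppose that $z\in Q$ is split at this scale. Let $j$ be the coordinate found above, and let $A$ and $A'$ be the classes of $a$ and $b$. Throughout $Q$ and for all $a'\in A$, the quantity $u^{1-\alpha}\Gamma_j(\cdot-a')$ is within $3\gamma$ of $u^{1-\alpha}\Gamma_j(z-a)$. The same holds for $A'$ and $b$. Consequently
\[
F=\min_{a'\in A}V_{a'}-\min_{a'\in A'}V_{a'}
\]
is monotone in the $j$-th coordinate on $Q$, with slope at least $\alpha\gamma u^{\alpha-1}$ in absolute value. Also $|F(z)|\le\kappa$, by \eqref{near}. We apply Fubini's theorem and sum over the boundedly many triples $(A,A',j)$. This shows that such positions $z$ occupy at most a fraction $C\min(1,\kappa u^{-\alpha})$ of $Q$.

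There are no such positions unless $\nu$ points of $P$ lie within $Cu$ of $q$, an event of probability at most $C\min(1,u^{\nu d})$. Since $u\le\operatorname{diam}\Omega$, the cubes meeting $\Omega$ have total volume at most $Ct$. As $Z_i$ is independent of $P$ and has density at most $M/t$,
\[
\P(Z_i\text{ is split})\le C\sum_{u\in2^{\mathbb Z}}\min(1,\kappa u^{-\alpha})\min(1,u^{\nu d}).
\]
For $\alpha<1$ the sum is at most $C\kappa$. For $\alpha>1$ it is at most
\[
\sum_{u\le\kappa^{1/\alpha}}u^{3d}+\kappa\sum_{\kappa^{1/\alpha}<u\le1}u^{3d-\alpha}+\kappa\sum_{u>1}u^{-\alpha}\le C\omega(\kappa). \qedhere
\]
\end{proof}

\subsection{Euclidean distances}

For $\alpha=1$ the map $\Gamma$ is not injective and \eqref{grad} fails. We use Lemma~\ref{lem:clear} twice instead, first to exclude long pairs and then to exclude collinear candidates.

\begin{proof}[Proof of Proposition~\ref{prp:amb} for $\alpha=1$]
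Call a cell \emph{lonely} if it contains exactly one point of $P$, and this point is within distance $1$ of its center. We claim that any $k\le Ct^{1/d}$ given cells include no lonely one with probability at most $Ce^{-ck}$. If the two sample sizes were Poisson with the same means, the cells would be lonely independently, each with probability at least $c$. Let $U$ be the union of the $k$ cells, so that $f(U),g(U)\le1/2$ for large $t$. Conditioning a Poisson sample size on being equal to its mean $m'\asymp t$ multiplies the law of the points in $U$ by a density of at most
\[
\frac{\max_j\P[\mathrm{Poisson}(m'(1-f(U)))=j]}{\P[\mathrm{Poisson}(m')=m']}\le C ,
\]
and likewise for the second sample. The claim follows.

Fix a cell $Q$ with center $q$, and a large integer constant $R_0$. Let $R_Q$ be the least integer $R\ge R_0$ with the following property: for every cell center $q'$ with $|qq'|\ge R$, the middle third of $[q,q']$ meets a lonely cell. This middle third meets at least $c|qq'|$ cells, so a union bound over $q'$ gives
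\begin{equation}\label{tail}
\P(R_Q\ge R)\le Ce^{-cR}.
\end{equation}

Suppose that $Z_i=z\in Q$, and that an admissible matching pairs $z$ with a point $a$ whose cell has center $q'$. If $|qq'|\ge R_Q$, the point $b$ of a lonely cell lies within distance $C$ of the middle third of $[z,a]$. For $R_0$ large, this gives $b\ne a$, $\rho(b)\ge3$, and $|zb|+|ba|-|za|\le C/R_0<1/2$. This contradicts Lemma~\ref{lem:clear}. Hence all admissible partners of $z$ lie in $B(q,2R_Q)$.

Let $N_R$ be the number of points of $P$ in $B(q,2R)$. Let $\rho_R$ be the minimum of $1$ and the distances from these points to their nearest neighbors in $P$. We show that, when $R_Q=R$,
\begin{equation}\label{volQ}
\vol\{z\in Q: i\text{ is ambiguous when }Z_i=z\}\le C\kappa R\,N_R^2/\rho_R .
\end{equation}
Fix distinct $a,b\in P\cap B(q,2R)$, and consider those $z\in Q$ for which both are admissible partners. It suffices to bound the volume of these $z$ by $C\kappa R/\rho_R$. This is trivial if $\rho_R<8\kappa$, and the $z$ within $8\kappa$ of $a$ or $b$ have volume at most $C\kappa^d$. So assume that
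\[
\mu:=\min(\rho_R,|za|,|zb|)\ge8\kappa .
\]
Let $F(z)=|za|-|zb|$. By \eqref{near}, $F(z)$ lies in an interval of length $2\kappa$ that depends only on $P$, $a$ and $b$. Apply Lemma~\ref{lem:clear} to the pair $\{z,a\}$ and the point $b$, and then to the pair $\{z,b\}$ and the point $a$. This gives $|ab|-|F(z)|\ge\mu/8$. Since $|ab|\ge\rho_R$ and $|za|,|zb|\le3R$, the law of cosines yields
\[
\|\nabla F(z)\|^2=\frac{|ab|^2-F(z)^2}{|za|\,|zb|}\ge\frac{\rho_R\,\mu}{8|za|\,|zb|}\ge\frac{\rho_R^2}{72R^2}.
\]
Thus $|\partial_jF(z)|\ge c\rho_R/R$ for some $j$.

For $0\le w<|ab|$, the set $\{|F|=w\}$ is a hyperplane or a hyperboloid. A line parallel to the $j$-th axis therefore either meets it at most twice, or lies in it and has $\partial_jF\equiv0$. By a change of variables, the $z$ under consideration with $|\partial_jF(z)|\ge c\rho_R/R$ have length at most $C\kappa R/\rho_R$ on each such line. Fubini's theorem now gives \eqref{volQ}.

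We have $\|N_R^2\|_6\le CR^{2d}$. Also $\P(\rho_R<x)\le CR^dx^d$ for $x\le1$, so $\|1/\rho_R\|_{3/2}\le CR^d$ because $d\ge2$. By H\"older's inequality and \eqref{tail}, the left-hand side of \eqref{volQ} has expectation at most
\[
C\kappa\sum_{R\ge R_0}R\,\P(R_Q=R)^{1/6}\,\|N_R^2\|_6\,\|1/\rho_R\|_{3/2}\le C\kappa .
\]
Summing over the cells and multiplying by $M/t$, we find that $i$ is ambiguous with probability at most $C\kappa$.
\end{proof}

\subsection{From ambiguous points to the statistic}

Let
\[
I(f,g)=\int\frac{2p(1-p)fg}{pf+(1-p)g}
\]
be the limit obtained by \citet{acp}, with the integral taken in the original coordinates.

\begin{prp}\label{prp:mean}
We have $\E L(\hat\sigma)\le Ct$. Moreover, uniformly in $0<|\theta|\le1$,
\[
\E K(\sigma_\theta)=\begin{cases}mn/(t-1)+O(t\,\omega(|\theta|)),& f=g,\\[2pt] t\,I(f,g)/2+O(t\,\omega(|\theta|))+o(t),&f\ne g.\end{cases}
\]
\end{prp}

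\begin{proof}
Arrange the cells in a sequence in which consecutive cells are adjacent. List the points in this order, and pair the first with the second, the third with the fourth, and so on. A pair that skips $k$ empty cells costs at most $C(k+1)^\alpha$, and any $k$ given cells are all empty with probability at most $e^{-ck}$. This proves the first claim. It also gives $\E L(\sigma_\theta)\le Ct$, since $L(\sigma_\theta)\le L(\hat\sigma)+t$.

Write $\sigma=\sigma_\theta$, $K=K(\sigma)$ and $\omega=\omega(|\theta|)$. Let $\sigma^\dagger$ be the minimizer obtained when the labels of $Z_1$ and $Z_t$ are exchanged. This exchange alters the value of $L_\theta$ at any matching by at most $2|\theta|$, so $\sigma^\dagger$ is admissible for the original labels. By Proposition~\ref{prp:amb} and the exchangeability of the $X$'s,
\[
\P[\sigma^\dagger(1)\ne\sigma(1)]\le C\omega .
\]
Let $U=\{2,\dots,m\}$ and $\xi=f/g$, and let $\varphi$ be a measurable function with values in $[0,1]$. Transposing the integration variables $z_1$ and $z_t$ gives
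\begin{equation}\label{swap}
\begin{split}
\E\big[\varphi(Z_t)\IND{\sigma(t)\in U}\big]
&=\E\Big[\frac{\xi(Z_t)}{\xi(Z_1)}\varphi(Z_1)\IND{\sigma^\dagger(1)\in U}\Big]\\
&=\E\Big[\frac{\xi(Z_t)}{\xi(Z_1)}\varphi(Z_1)\IND{\sigma(1)\in U}\Big]+O(\omega).
\end{split}
\end{equation}
If $f=g$, take $\varphi=1$. By exchangeability within each sample, \eqref{swap} reads
\[
\frac{m-1}{mn}\E K=1-\frac{\E K}{m}+O(\omega),
\]
which is the claim.

In general, take $\varphi=mf/(mf+ng)$, so that $n\varphi/\xi=m(1-\varphi)$. On the last line of \eqref{swap}, symmetry lets us replace $\xi(Z_t)$ by $\frac1n\sum_{j>m}\xi(Z_j)$. We may then replace this average by its mean $1$, with an error $O(t^{-1/2})$. On the left-hand side, adding the index $1$ to $U$ causes an error of at most $1/n$. Multiplying by $n$, we obtain
\[
\E\sum_{j>m}\varphi(Z_j)\IND{\sigma(j)\le m}=\E\sum_{i\le m}(1-\varphi(Z_i))\IND{\sigma(i)\le m}+O(t\omega+\sqrt t).
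\]
Since $\sigma$ is an involution, this rearranges to
\begin{equation}\label{rearr}
\E K=m-\E\sum_{i\le m}\varphi(Z_{\sigma(i)})+O(t\omega+\sqrt t).
\end{equation}

It remains to replace $Z_{\sigma(i)}$ by $Z_i$, for which we return to the original coordinates. The function $\varphi$ converges uniformly to $pf/(pf+(1-p)g)$. So, given $\tau>0$, there is a fixed continuous $\tilde\varphi$ on $[0,1]^d$ with $\|\varphi-\tilde\varphi\|_1\le\tau$ for large $t$. Because $\sigma$ is a permutation,
\[
\E\sum_{i}|\varphi(Z_{\sigma(i)})-\varphi(Z_i)|\le2M\tau t+\E\sum_i|\tilde\varphi(Z_{\sigma(i)})-\tilde\varphi(Z_i)| .
\]
For fixed $h>0$, the expected number of pairs longer than $h$ is at most $Ct/(ht^{1/d})^\alpha=o(t)$, by the bound on $\E L(\sigma_\theta)$. The last term is thus $o(t)$, uniformly in $\theta$. As $\tau$ is arbitrary, \eqref{rearr} becomes $\E K=m\int(1-\varphi)f+O(t\omega)+o(t)$. Finally, $m\int(1-\varphi)f=tI(f,g)/2+o(t)$.
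\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta=\theta_\eps$ and $\sigma\in\cM_\eps$. By the optimality of $\sigma_\theta$,
\[
\theta\big(K(\sigma)-K(\sigma_\theta)\big)\le L(\sigma)-L(\sigma_\theta)\le\eps L(\hat\sigma).
\]
In the same way, $\theta(K(\sigma_{-\theta})-K(\sigma))\le\eps L(\hat\sigma)$. Therefore
\[
\tfrac12(\chi^+_\eps-\chi^-_\eps)\le K(\sigma_\theta)-K(\sigma_{-\theta})+2\psi(\eps)L(\hat\sigma).
\]
Take expectations, and apply Proposition~\ref{prp:mean} and \eqref{theta}.
\end{proof}

\section{Level and consistency over all near-optimal matchings}

We keep the assumptions $d\ge2$ and \eqref{assume}, and let $\eps=\eps_t\in(0,1]$ vary with $t$. Define
\[
T(\sigma)=\frac{\chi(\sigma)-2mn/(t-1)}{p(1-p)\sqrt{8t}} .
\]
When $f=g$, the variable $T(\hat\sigma)$ is asymptotically standard normal \citep{rosenbaum}. The test of asymptotic level $\tau\in(0,1)$ rejects when $T\le\Phi^{-1}(\tau)$.

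\begin{cor}\label{cor:level}
Let $f=g$ and $\alpha>0$. Then
\[
\P\Big[\min_{\sigma\in\cM_\eps}T(\sigma)\le\Phi^{-1}(\tau)\Big]\to\tau
\]
if and only if $\eps_t=o(\eps^*_t)$, where
\[
\eps^*_t=\begin{cases}1/t,&\alpha<3d,\\ 1/(t\log t),&\alpha=3d,\\ t^{-1/2-\alpha/(6d)},&\alpha>3d.\end{cases}
\]
If $\eps_t\gg\eps^*_t$, the smallest and largest $p$-values $\Phi(T(\sigma))$ over $\sigma\in\cM_\eps$ tend in probability to $0$ and $1$.
\end{cor}

\begin{proof}
The ratio $\eps_t/\eps_t^*$ tends to $0$, or to $\infty$, exactly when $\sqrt t\,\psi(\eps_t)$ does. If $\sqrt t\,\psi(\eps_t)\to0$, Theorem~\ref{thm:upper} gives $\max_{\cM_\eps}|T-T(\hat\sigma)|\to0$ in probability. Otherwise, along a subsequence, Theorem~\ref{thm:lower} gives $\min_{\cM_\eps}T\le T(\hat\sigma)-b$ with probability tending to one, for some $b>0$. The lower limit of the rejection probability along this subsequence then exceeds $\tau$. The last claim is immediate from Theorem~\ref{thm:lower}.
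\end{proof}

For $\alpha<d$, \citet[Corollaries 1 and 3]{acp} prove that $\hat\chi/t\to I(f,g)$ almost surely, where $I(f,g)<2p(1-p)$ if $f\ne g$. They deduce consistency for tests with a margin $\eta_t\to0$ such that $\eta_t\gg t^{-1/2}$. We center such a test at the finite-sample proportions, so that it rejects when $\chi/t<2mn/t^2-\eta_t$.

\begin{cor}\label{cor:consistent}
Let $0<\alpha<d$.
\begin{enumerate}
\item[(a)] $\max_{\sigma\in\cM_\eps}|\chi(\sigma)/t-I(f,g)|\to0$ in probability if and only if $\eps_t\to0$.
\item[(b)] If $\eps_t=o(\eta_t^2)$, then with probability tending to one every $\sigma\in\cM_\eps$ leads to the correct decision, both when $f=g$ and for fixed $f\ne g$. If $\eps_t\gg\eta_t^2$ and $f=g$, then with probability tending to one some $\sigma\in\cM_\eps$ leads to rejection.
\item[(c)] For any fixed $\eps\in(0,1]$ and $M>1$, there are $f\ne g$ satisfying \eqref{assume} such that, with probability tending to one, some $\sigma\in\cM_\eps$ leads to acceptance.
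\end{enumerate}
\end{cor}

\begin{proof}
Here $\psi(\eps)=\sqrt\eps$. Part (a) follows from $\hat\chi/t\to I(f,g)$, using Theorem~\ref{thm:upper} in one direction and Theorem~\ref{thm:lower} in the other. For (b), when $f=g$ we have $\hat\chi/t=2mn/t^2+O_P(t^{-1/2})$, and the two theorems give both assertions. When $f\ne g$, use (a). For (c), the constant $c$ of Theorem~\ref{thm:lower} depends on $f$ and $g$ only through $M$. Take $f\equiv1$, and take $g\ne f$ so close to $f$ uniformly that $I(f,g)+c\sqrt\eps>2p(1-p)$. Then $\chi^+_\eps/t$ exceeds $2mn/t^2$ with probability tending to one.
\end{proof}

\begin{rem}
The matchings constructed in Theorem~\ref{thm:lower} use the labels. Our results therefore say nothing against the greedy matching, or against any algorithm that receives the combined sample unlabeled and in random order. They show that a guarantee on the cost, taken alone, can replace this precaution only when the relative error is $o(\eps_t^*)$.
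\end{rem}

\end{document}
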